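\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand\A{\mathcal A}
\newcommand\D{\mathcal D}
\newcommand\E{\mathcal E}
\newcommand\N{\mathcal N}
\newcommand\ba{\mathbf a}
\newcommand\Padd{P_{\rm add}}
\newcommand\Phyb{P_{\rm hyb}}
\newcommand\dg[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{Hybrid Schwarz preconditioners for $hp$-discontinuous Galerkin methods on anisotropic meshes: the role of the maximum angle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two-level nonoverlapping Schwarz preconditioners, hybrid and additive, for a weighted interior penalty discretization of diffusion problems. The conforming simplicial mesh need not be shape-regular or quasi-uniform. The diffusion tensor is constant on each element, and angles are measured in its metric. For $n$ triangles with largest angle $\theta$ and polynomial degrees at most $p$, we show that subdomains of at most $m$ elements and a coarse space of dimension $k(p+1)n/m$ can be chosen so that the condition number is at most $C_k\,p^2m/\sin^2\theta$, for any $k>1$. Aspect ratios, diffusion contrast and $n$ do not enter. An explicit variant, with $O(n/m)$ connected subdomains and no eigenproblems, loses a factor $\log m\log\log m$. It also covers tetrahedral meshes with the maximum angle condition, with $p^6$ in place of $p^2$. In two dimensions we prove lower bounds valid for all decompositions and coarse spaces. For fixed $p$ and large $m$, the order $m/\sin^2\theta$ and the threshold $k=1$ are sharp. Without an angle condition, even the Laplace problem can require a coarse dimension of order $n/\sqrt m$.
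\end{abstract}

\section{Introduction}

The discontinuous Galerkin (DG) method is a natural tool for anisotropic $hp$-adaptation, in which thin elements of varying degree follow layers and material interfaces. It also suits nonoverlapping Schwarz methods, because the local problems are diagonal blocks of the stiffness matrix. Such preconditioners were analyzed in \cite{FK,AH,AHS,AHPS}. Dolej\v s\'\i\ and Hammerbauer \cite{DH} treated the hybrid variant of Mandel \cite{Mandel} and proved the bound $O((\overline a/\underline a)(H/h)p^2/q)$. Here $\overline a/\underline a$ is the diffusion contrast, and $h,p$ and $H,q$ are the fine and coarse mesh sizes and degrees. Their analysis assumes shape-regular, quasi-uniform meshes. Their last experiment, however, uses anisotropic $hp$-meshes, and the solver still works well. This raises the question of which meshes admit a weakly scalable method of this kind.

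The known answers either use a special structure or leave the cost open. Bounds independent of the aspect ratio hold on geometrically refined boundary layer meshes \cite{TV}, and line smoothers handle constant anisotropy on uniform grids \cite{YXZ}. Blocks of bounded size combined with standard coarsening are not robust \cite{KSP}. Spectral coarse spaces \cite{GenEO} control the condition number on a given decomposition; see \cite{FLS} for DG methods with anisotropic tensors. Their dimension, however, is not known in advance and may be comparable with that of the whole interface. Partitioning by matrix values was proposed in \cite{VSS}, and aggregation with a guaranteed two-grid rate for M-matrices in \cite{NN}. We know of no result that bounds the subdomain size, the coarse dimension and the condition number together on general anisotropic meshes.

In this paper, we show that the deciding property is the \emph{maximum angle condition}, familiar from interpolation theory \cite{BA,Jamet,Krizek}. We consider the weighted interior penalty method, an elementwise constant tensor and exact local and coarse solvers. The decomposition is adapted to the mesh and the coefficient. For $n$ triangles with largest angle $\theta$ in the metric of the tensor, and subdomains of at most $m$ elements, we prove the following.
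\begin{itemize}
\item A decomposition of least penalty weight, with a spectral coarse space of dimension $k(p+1)n/m$, $k>1$, has condition number at most $C_kp^2m/\sin^2\theta$ (Theorem~\ref{thm:sharp}).
\item Up to logarithms in $m$, the same bound is attained by an explicit method with $O(n/m)$ connected subdomains and at most $p+1$ coarse functions on each (Theorem~\ref{thm:explicit}).
\item For fixed $p$ and large $m$, no decomposition or coarse space improves the worst-case order $m/\sin^2\theta$, and $k<1$ admits no uniform bound. The angle condition cannot be dropped even for the Laplacian (Theorem~\ref{thm:lower}).
\end{itemize}
Both upper bounds extend to tetrahedra with the regular vertex property. The explicit one also holds under the maximum angle condition alone, with $p^6$ in place of $p^2$. On regular meshes with mild coefficients, $H/h\approx m^{1/d}$, so the bound of \cite{DH} is smaller there. The linear growth in $m$ is the price of covering all meshes and coefficients.

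The basic observation is that a thin element does not keep a function close to a constant, but it does pass whole traces from one face to another. The DG energy therefore controls a graph Laplacian for trace-valued functions, with a loss that depends on the largest angles and not on the aspect ratios. We then adapt tools from other areas: the argument of Nash \cite{Nash}, its averaged use in \cite{ABS}, semigroup domination \cite{HSU}, cone growing \cite{EEST} and low-stretch trees \cite{AN}.

Section~\ref{sec:prob} describes the discretization and Section~\ref{sec:dd} the preconditioners. The upper bounds are proved in Section~\ref{sec:anal} and the lower bounds in Section~\ref{sec:ex}. Section~\ref{sec:concl} concludes.

\section{Problem definition}\label{sec:prob}

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded polytopal domain. Let $\mathcal T_h$ be a conforming mesh of $n$ simplices, connected through their faces. We consider
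\[
-\nabla\cdot(\ba\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,
\]
where $\ba$ equals a symmetric positive definite matrix $\ba_K$ on each $K\in\mathcal T_h$. No relation between different $\ba_K$ is assumed. Constants hidden in $\lesssim$ and $\approx$ depend only on $d$.

\subsection{Discontinuous Galerkin discretization}

Given arbitrary degrees $1\le p_K\le p$, let $S_h$ consist of the functions $v$ with $v_K:=v|_K\in P^{p_K}(K)$. On a face $\gamma$ we use the \emph{normalized} product $(u,v)_\gamma=|\gamma|^{-1}\int_\gamma uv$ and its norm $\|\cdot\|_\gamma$. Fix a unit normal $\mathbf n_\gamma$, outward on $\partial\Omega$. Put $[v]=v_K-v_{K'}$ if $\mathbf n_\gamma$ points from $K$ to $K'$, and $[v]=v$ on $\partial\Omega$. We set
\[
E_K(v)=\int_K\ba_K\nabla v\cdot\nabla v,\qquad
w_{K,\gamma}=\frac{|\gamma|^2\,\ba_K\mathbf n_\gamma\cdot\mathbf n_\gamma}{d^2|K|},\qquad
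\frac1{w_\gamma}=\sum_{K\supset\gamma}\frac1{w_{K,\gamma}}.
\]
Thus $w_\gamma$ lies between $\frac12\min_Kw_{K,\gamma}$ and $\min_Kw_{K,\gamma}$. With $p_\gamma=\max_{K\supset\gamma}p_K$, the flux and the penalty are
\[
F_\gamma v=|\gamma|\sum_{K\supset\gamma}\frac{w_\gamma}{w_{K,\gamma}}\,\ba_K\nabla v_K\cdot\mathbf n_\gamma,\qquad \sigma_\gamma=C_Wp_\gamma^2w_\gamma .
\]
The discrete problem is $\A(u_h,v)=\int_\Omega fv$ for all $v\in S_h$, where
\[
\A(u,v)=\sum_K\int_K\ba\nabla u\cdot\nabla v+\sum_\gamma\Big(\sigma_\gamma([u],[v])_\gamma-(F_\gamma u,[v])_\gamma-(F_\gamma v,[u])_\gamma\Big).
\]
This is a weighted interior penalty method in the sense of \cite{ESZ,DG}. Unlike the form in \cite{DH}, it scales the penalty by heights rather than diameters.

The affine invariant inequality $\|\phi\|_\gamma^2\lesssim p_K^2|K|^{-1}\int_K\phi^2$ for $\phi\in P^{p_K}(K)$, see \cite{WH}, gives
\begin{equation}\label{flux}
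\|F_\gamma v\|_\gamma^2\lesssim p_\gamma^2w_\gamma\sum_{K\supset\gamma}E_K(v).
\end{equation}
We fix $C_W\ge1$ large enough, depending only on $d$. Young's inequality then shows, on every mesh,
\begin{equation}\label{coerc}
\A(v):=\A(v,v)\approx\dg v^2:=\sum_KE_K(v)+\sum_\gamma\sigma_\gamma\|[v]\|_\gamma^2 .
\end{equation}

\subsection{Shape parameters}

Lengths and angles in $K$ are measured in the metric $|y|_K^2=\ba_K^{-1}y\cdot y$. For scalar diffusion, these angles are the Euclidean ones. Let $x_0,\dots,x_d$ be the vertices of $K$ and $\lambda_j$ the barycentric coordinates. Let $\gamma^j$ be the face opposite $x_j$ and $h_j$ the height over it. Then $w_{K,\gamma^j}=|K|/h_j^2$. Define
\begin{equation}\label{shape}
\chi_K=\min_l\max_{j\ne l}\frac{|x_j-x_l|_K^2}{h_j^2},\qquad
\eta_K=\max_j\min_{l\ne j}\frac{|x_j-x_l|_K^2}{h_j^2},
\end{equation}
and put $\chi=\max_K\chi_K$, $\eta=\max_K\eta_K$. Both are at least $1$.

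In a triangle, $h_j=|x_j-x_l|_K\sin\theta_l$, where $\theta_l$ is the angle at $x_l$. Hence
\[
\chi_K=1/\sin^2(\text{largest angle of }K)\qquad(d=2).
\]
In a tetrahedron, $\chi_K$ is bounded exactly when the three edge directions at some vertex are uniformly independent. This is the regular vertex property \cite{AD}.

Finally, suppose that the unit edge vectors $t$ of $K$ satisfy $\max_t|\xi\cdot t|\ge c|\xi|$ for all $\xi$, in coordinates where $\ba_K=I$. Taking $\xi=\nabla\lambda_j$ gives $\eta_K\le c^{-2}$. This is Jamet's form of the maximum angle condition \cite{Jamet}. It holds when all face angles and dihedral angles stay away from $\pi$ \cite{Krizek}.

\section{Domain decomposition method}\label{sec:dd}

\subsection{Local problems}

A \emph{decomposition} is a partition of $\mathcal T_h$ into subdomains $\Omega_1,\dots,\Omega_N$, not necessarily connected. Let $\Gamma$ be the set of faces between different subdomains, and $\Gamma_i$ the set of those that border $\Omega_i$. Write $v_i=v1_{\Omega_i}$ and $S_{h,i}=\{v_i:v\in S_h\}$. Given a coarse space $S_{h,0}\subset S_h$, let $P_i$ be the $\A$-orthogonal projection onto $S_{h,i}$. The preconditioned operators are
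\[
\Padd=P_0+\hat P,\qquad \Phyb=P_0+(I-P_0)\hat P(I-P_0),\qquad \hat P=\sum_{i=1}^NP_i .
\]
A bound stated for $\kappa$ holds for the condition numbers of both.

The form $\D(u,v)=\sum_{i=1}^N\A(u_i,v_i)$ satisfies $\D(\hat Pu,v)=\A(u,v)$. Let $\N_i(v)$ be the part of $\dg v^2$ coming from the elements of $\Omega_i$ and their faces outside $\Gamma$. By \eqref{coerc},
\begin{equation}\label{D}
\D(v):=\D(v,v)\approx\sum_{i=1}^N\Big(\N_i(v)+\sum_{\gamma\in\Gamma_i}\sigma_\gamma\|v_i\|_\gamma^2\Big)\gtrsim\A(v).
\end{equation}

We regard $\mathcal T_h$ as a graph of degree at most $4$. Its edges are the interior faces, with weights $w_\gamma$. For a set $S$ of elements, $\partial S$ is the set of edges leaving $S$. We write $w(\cdot)$ for total weight and put
\[
W_K=\sum_{\gamma\in\Gamma,\ \gamma\subset K}w_\gamma,\qquad W(S)=\sum_{K\in S}W_K .
\]
A decomposition is \emph{$m$-minimal} if it minimizes $w(\Gamma)$ among those with at most $m$ elements per subdomain. Merging small subdomains shows that there is one with $N\le2n/m+1$.

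\subsection{Coarse space}\label{sec:coarse}

In an element $K$, put $\pi_{jl}(x)=x+\lambda_j(x)(x_l-x_j)$. For $j\neq l$, this projects $K$ onto $\gamma^j$ along an edge. It maps $\gamma^l$ bijectively onto $\gamma^j$, with inverse $\pi_{lj}$. We define an affine map $\tau:\gamma^i\to\gamma^j$ between any two faces of $K$ in one of two ways.
\begin{itemize}
\item[(V1)] $\tau=\pi_{jl}\circ\pi_{li}$, where $l$ attains the minimum in $\chi_K$. We call $\hat\gamma_K:=\gamma^l$ the reference face. This map is a bijection, so it preserves the normalized norms.
\item[(V2)] $\tau=\pi_{jl}$, where $x_l$ is a vertex nearest to $x_j$ among the other vertices.
\end{itemize}

Suppose that $\Omega_i$ has a spanning tree with a distinguished element $z_i$, its \emph{centre}. Let $\gamma_*$ be a face of $z_i$ with the largest $w_{z_i,\gamma}$. For $\gamma\in\Gamma_i$, follow the tree path $K_0\supset\gamma,K_1,\dots,K_s=z_i$. Put $\gamma_0=\gamma$, $\gamma_j=K_{j-1}\cap K_j$ and $\gamma_{s+1}=\gamma_*$. Let $\tau_j:\gamma_j\to\gamma_{j+1}$ be the map defined in $K_j$, and set $\Phi_\gamma=\tau_s\circ\dots\circ\tau_0$.

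For $g\in P^p(\gamma_*)$, define $\varphi_{i,g}\in S_{h,i}$ by
\begin{equation}\label{basis}
\A(\varphi_{i,g},y)=\sum_{\gamma\in\Gamma_i}\big(g\circ\Phi_\gamma,\ \sigma_\gamma y-F_\gamma y\big)_\gamma\qquad\forall y\in S_{h,i},
\end{equation}
with $\mathbf n_\gamma$ pointing out of $\Omega_i$. The \emph{transported coarse space} is the span of all $\varphi_{i,g}$. It has at most
\[
r:=\dim P^p(\gamma_*)=\binom{p+d-1}{d-1}
\]
basis functions per subdomain. For $d=2$ we have $r=p+1$.

\section{Numerical analysis}\label{sec:anal}

\subsection{Auxiliary results}

The first lemma is a version of the standard Schwarz theory \cite[Chapter~2]{TW}.

\begin{lemma}\label{lem:abs}
Let $M>0$.
\begin{itemize}
\item[(i)] If $\min_{v_0\in S_{h,0}}\D(v-v_0)\le M\A(v)$ for all $v\in S_h$, then $\kappa\lesssim1+M$.
\item[(ii)] If $\D\le M\A$ on a subspace of codimension $j$, then the hypothesis of (i) holds for a coarse space of dimension at most $j$, spanned by eigenvectors of $\hat P$.
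\item[(iii)] If $\D\ge M\A$ on a subspace $X$ and $\dim S_{h,0}<\dim X$, then $\kappa\ge M$.
\end{itemize}
\end{lemma}

\begin{proof}
The eigenvalues of $\hat P$ are the min--max values of $\A/\D$. They are $\lesssim1$ by \eqref{D}, and hence so are those of $\Padd$ and $\Phyb$. For the minimizer $v_0$ in (i),
\[
\A(v)=\A(P_0v,v_0)+\D(\hat Pv,v-v_0)\le\A(\Padd v,v)^{1/2}\big(\A(v_0)+\D(v-v_0)\big)^{1/2}.
\]
Since $\A(v_0)\lesssim\A(v)+\D(v-v_0)$, we get $\A(v)\lesssim(1+M)\A(\Padd v,v)$. The hybrid case follows from $\A(\Phyb v,v)=\A(P_0v)+\A(\Padd y,y)$ with $y=(I-P_0)v$.

In (ii), at most $j$ eigenvalues of $\hat P$ are below $1/M$, and we take their eigenvectors.

In (iii), at least $\dim X$ eigenvalues are at most $1/M$. The span of their eigenvectors contains some $v\ne0$ with $P_0v=0$. Both operators have Rayleigh quotient at most $1/M$ at $v$. Their largest eigenvalues are at least $1$, as we see by testing on $S_{h,0}$, or on $S_{h,1}$ if $S_{h,0}=\{0\}$.
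\end{proof}

The next lemma replaces the trace and Poincar\'e inequalities, whose constants degenerate on thin elements.

\begin{lemma}\label{lem:face}
Let $v\in P^p(K)$ and let $\tau:\gamma\to\gamma'$ be a map between faces of $K$. In variant (V1),
\begin{equation}\label{V1}
\|v-v\circ\tau\|_\gamma\le\big(\chi_KE_K(v)\big)^{1/2}\big(w_{K,\gamma}^{-1/2}+w_{K,\gamma'}^{-1/2}\big),
\end{equation}
and the term with $\gamma'$ can be omitted if $\gamma'=\hat\gamma_K$. In variant (V2),
\begin{equation}\label{V2}
\max_\gamma|v-v\circ\tau|\lesssim p^{d-1}\big(\eta_KE_K(v)\big)^{1/2}w_{K,\gamma'}^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $j\ne l$ and $e=x_l-x_j$. The segments $\{y+te:0\le t\le\lambda_j(y)\}$, $y\in\gamma^l$, fill $K$ and end at $\pi_{jl}(y)$. Put
\[
G(y)=\int_0^{\lambda_j(y)}|e\cdot\nabla v(y+te)|^2\,dt .
\]
Since $\lambda_j\le1$, we have $|v-v\circ\pi_{jl}|^2\le G(y)$ on the segment through $y$. A change of variables gives
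\begin{equation}\label{G}
\frac1{|\gamma^l|}\int_{\gamma^l}G=\frac1{d|K|}\int_K|e\cdot\nabla v|^2\le\frac{|e|_K^2}{|K|}E_K(v).
\end{equation}
In (V1), on $\gamma^i$ we write $v-v\circ\tau=(v-v\circ\pi_{li})+(v-v\circ\pi_{jl})\circ\pi_{li}$. We apply \eqref{G} to each nonzero term, using $|x_i-x_l|_K^2/|K|\le\chi_K/w_{K,\gamma^i}$ and the same inequality for $j$. This proves \eqref{V1}.

A nonnegative polynomial $G$ of degree at most $2p$ on a face $\gamma$ satisfies
\begin{equation}\label{nik}
\max_\gamma G\lesssim p^{2d-2}|\gamma|^{-1}\int_\gamma G .
\end{equation}
Indeed, by Markov's inequality on the reference face, $G$ exceeds half its maximum on a set of relative measure $\gtrsim p^{-2(d-1)}$. Now \eqref{G}, \eqref{nik} and \eqref{shape} give \eqref{V2}.
\end{proof}

We turn to the choice of the decomposition. For $\xi\in\mathbb R^{\mathcal T_h}$, define the positive definite form
\begin{equation}\label{E}
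\E(\xi)=\sum_{\gamma=K\cap K'}w_\gamma(\xi_K-\xi_{K'})^2+\sum_{\gamma\subset K\cap\partial\Omega}w_\gamma\xi_K^2 .
\end{equation}

\begin{lemma}\label{lem:FK}
For an $m$-minimal decomposition, $\sum_KW_K\xi_K^2\le2s\,\E(\xi)$ whenever $\xi$ has $s\le m$ nonzero entries.
\end{lemma}

\begin{proof}
Let $S$ have at most $m$ elements, and let $\Gamma_S$ be the set of faces of $\Gamma$ with both sides in $S$. Remove $S$ from the existing subdomains and make it a new one. Minimality gives $w(\Gamma_S)\le w(\partial S\setminus\Gamma)$. Hence
\[
W(S)=2w(\Gamma_S)+w(\Gamma\cap\partial S)\le2w(\partial S).
\]
Order the nonzero values $|\xi_K|$ as $t_1\ge\dots\ge t_s>t_{s+1}:=0$. Let $S_j$ contain the first $j$ elements and put $\delta_j=t_j-t_{j+1}$. Since $t_i^2\le s\sum_{j\ge i}\delta_j^2$,
\[
\sum_KW_K\xi_K^2\le s\sum_jW(S_j)\delta_j^2\le2s\sum_jw(\partial S_j)\delta_j^2\le2s\,\E(|\xi|)\le2s\,\E(\xi).\qedhere
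\]
\end{proof}

Now let $\mathbf y=(y_K)$ with $y_K\in P^p(\hat\gamma_K)$. Let $U_{K,\gamma}y_K=y_K\circ\tau$, where $\tau:\gamma\to\hat\gamma_K$ is given by (V1). The maps $U_{K,\gamma}$ are isometries onto $P^p(\gamma)$. Set
\[
\vec\E(\mathbf y)=\sum_{\gamma=K\cap K'}w_\gamma\|U_{K,\gamma}y_K-U_{K',\gamma}y_{K'}\|_\gamma^2+\sum_{\gamma\subset K\cap\partial\Omega}w_\gamma\|y_K\|_{\hat\gamma_K}^2 .
\]

\begin{lemma}\label{lem:count}
For an $m$-minimal decomposition and $k>1$, the inequality
\[
\sum_KW_K\|y_K\|_{\hat\gamma_K}^2\le C_k\,m\,\vec\E(\mathbf y)
\]
holds on a subspace of codimension less than $krn/m$. The constant $C_k$ depends only on $k$.
\end{lemma}

\begin{proof}
Let $\tilde W_K=W_K+\varepsilon$, with $\varepsilon>0$ so small that $\varepsilon\sum\xi_K^2\le\E(\xi)$ for all $\xi$. Put $\|\xi\|^2=\sum\tilde W_K\xi_K^2$. Lemma~\ref{lem:FK} gives $\|\xi\|^2\le3s\,\E(\xi)$ if $\xi$ has at most $s\le m$ nonzero entries.

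Let $L$ be the operator of $\E$ with respect to $\|\cdot\|$, and let $Q_t=e^{-tL}$. The matrix $Q_t$ is nonnegative, its row sums are at most $1$, and $\tilde W_KQ_t(K,K')$ is symmetric. Put
\[
f_K=Q_t(\cdot,K),\qquad z_K=Q_{2t}(K,K),\qquad b_K=\sum_{K'}f_K(K'),\qquad Z(t)=\operatorname{tr}Q_{2t}.
\]
Then
\[
\sum_{K'}\tilde W_{K'}f_K(K')\le\tilde W_K,\quad \|f_K\|^2=\tilde W_Kz_K,\quad \sum_Kb_K\le n,\quad -Z'=2\sum_K\frac{\E(f_K)}{\tilde W_K}.
\]

Let $\rho=k^{-1/3}$ and $g_K=(f_K-\rho z_K)_+$. From $f_K\le g_K+\rho z_K$ we obtain $\|f_K\|^2\le\|f_K\|\|g_K\|+\rho\|f_K\|^2$, that is, $\|g_K\|\ge(1-\rho)\|f_K\|$. Moreover, $\E(g_K)\le\E(f_K)$, and $g_K$ has at most $b_K/(\rho z_K)$ nonzero entries.

Call $K$ good if $z_K\ge\rho b_KZ/n$. The good elements contribute at least $(1-\rho)Z$ to $Z=\sum z_K$. For each of them, $g_K$ has at most $s(t):=n/(\rho^2Z(t))$ nonzero entries. As long as $s(t)\le m$, it follows that
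\[
-Z'\ge\frac{2(1-\rho)^3Z}{3s},\qquad\text{that is,}\qquad s'\ge\tfrac23(1-\rho)^3 .
\]
Since $s$ is positive and increasing, $s(T)>m$ at $T=\frac32m(1-\rho)^{-3}$. Thus $Z(T)<n/(\rho^2m)$.

Let $\vec L$ be the operator of $\vec\E$ with respect to $\sum\tilde W_K\|y_K\|_{\hat\gamma_K}^2$. For large $c$, the matrix $c-L$ is nonnegative, and its entries are the operator norms of the $r\times r$ blocks of $c-\vec L$. Comparing the exponential series gives $\operatorname{tr}e^{-2T\vec L}\le rZ(T)$. Hence fewer than $rn/(\rho^3m)=krn/m$ eigenvalues $\mu$ of $\vec L$ satisfy $e^{-2T\mu}\ge\rho$. On the orthogonal complement of their eigenvectors, the claim holds with $C_km=2T/\log(1/\rho)$.
\end{proof}

For the explicit method, let $16\le m\le n$ and $\Lambda_m=\log m\log\log m$. Give each edge $e$ the length $1/w_e$. We use the following result of Abraham and Neiman \cite{AN}. A connected graph with positive edge lengths, at most $m$ vertices and edge set $E$ has a spanning tree $T$, computable in polynomial time, such that
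\begin{equation}\label{AN}
\sum_{e=KK'\in E}w_e\operatorname{dist}_T(K,K')\lesssim|E|\,\Lambda_m,
\end{equation}
and the radius of $T$ is at most four times that of the graph.

\begin{lemma}\label{lem:forest}
There is a spanning forest $F$ with at most $n/m$ trees, each with one root, such that
\[
\sum_{e\in F}\frac{q_e}{w_e}\lesssim n\Lambda_m,\qquad q_e:=w(\partial F_e).
\]
Here $F_e$ is the set of vertices that $e$ separates from their root.
\end{lemma}

\begin{proof}
\emph{Roots.} Around each $K$ take the smallest closed ball with at least $m$ vertices, and let $R_K$ be its radius. Scan the vertices by increasing $R_K$. Declare $K$ a root if its ball is disjoint from the balls of all earlier roots. There are at most $n/m$ roots. The distance $\phi(K)$ to the nearest root is at most $2R_K$. Therefore,
\begin{equation}\label{ball}
\text{the open ball of radius }\phi(K)/2\text{ about }K\text{ has fewer than }m\text{ vertices.}
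\end{equation}
Fix a shortest path forest towards the roots. Define the \emph{cost} of an edge $e=KK'$ as $w_e\max(\phi(K),\phi(K'))$.

\emph{Layers.} Let $\rho_j=(9/8)^{j+\omega}$ for $j\in\mathbb Z$, with $\omega$ uniformly distributed in $[0,1)$. The layers are the sets $\{\rho_j\le\phi<\rho_{j+1}\}$, and the roots form a lowest layer. Consider $e=KK'$ with $\phi(K')\le\phi(K)$. If $w_e\phi(K)\le2$, its cost is at most $2$. Otherwise $\phi(K')\ge\phi(K)-1/w_e>\phi(K)/2$, and $e$ joins different layers with probability
\[
\lesssim\log\frac{\phi(K)}{\phi(K')}\lesssim\frac1{w_e\phi(K)} .
\]
We can thus fix $\omega$ so that the edges between layers have total cost $\lesssim n$.

\emph{Clusters.} We split the $j$-th layer by cone growing, as in \cite{EEST}. Put $\delta=\rho_j/8$. Call a vertex of the layer an \emph{entry} if its parent in the shortest path forest lies in a lower layer. Let $Y$ be the part of the layer not yet assigned, $X$ its set of entries, and $d_Y$ the distance within $Y$. We maintain $d_Y(\cdot,X)\le\delta$, which holds initially.

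Pick $x\in X$ and put $\psi=d_Y(\cdot,x)-d_Y(\cdot,X)$ and $C_t=\{\psi\le t\}$ for $0\le t\le\delta$. By the triangle inequality, $\psi$ does not increase along shortest paths to $x$. So $C_t$ is connected and has radius at most $2\delta<\phi(x)/2$ about $x$. By \eqref{ball}, it has fewer than $m$ vertices. Likewise, $\psi$ does not decrease along shortest paths to $X$. So removing $C_t$ preserves $d_Y(\cdot,X)\le\delta$.

To choose $t$, consider
\[
V(t)=1+\sum_{e=KK'\subset Y}\min\Big\{1,\ \tfrac12w_e\big(t-\min(\psi(K),\psi(K'))\big)_+\Big\}.
\]
We have $1\le V(t)\le5|C_t|\le5m$. Hence the right derivative satisfies $V'\le V\log(5m)/\delta$ at some $t\in[0,\delta)$. Since $\psi$ changes by at most $2/w_e$ along $e$, each edge from $C_t$ to $Y\setminus C_t$ contributes $w_e/2$ to $V'(t)$. These edges therefore have total weight at most $10|C_t|\log(5m)/\delta$. As $\phi<9\delta$ in the layer, their cost is $\lesssim|C_t|\log m$.

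We remove $C_t$ as a cluster and repeat until $Y$ is empty. In all, the edges that lie inside no cluster have cost $\lesssim n\log m$.

\emph{Forest.} Take the tree of \eqref{AN} in each cluster, and join the chosen entry $x$ to its parent. This defines $F$. The path in $F$ from $K$ to its root visits strictly decreasing layers. It spends length $\lesssim\rho_j$ in layer $j$, including the edge by which it leaves. Its length is thus $\lesssim\phi(K)$.

Finally,
\[
\sum_{e\in F}\frac{q_e}{w_e}=\sum_fw_f\sum_{e:\,f\in\partial F_e}\frac1{w_e},
\]
where $f$ runs over all edges. If $f$ lies inside a cluster, the inner sum is the tree distance between its ends, and \eqref{AN} applies. Otherwise it is at most the total length of the two paths to the roots, so the contribution of $f$ is bounded by a constant times its cost.
\end{proof}

\begin{lemma}\label{lem:split}
There is a decomposition into $N\lesssim n/m$ connected subdomains of at most $m$ elements, with spanning trees $T_i$ and centres $z_i$, such that
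\[
\sum_{K\subset\Omega_i}W_K\operatorname{dist}_{T_i}(K,z_i)\le2m\Lambda_m\qquad\text{for every }i .
\]
\end{lemma}

\begin{proof}
In the forest of Lemma~\ref{lem:forest}, give each vertex the mass $1/m+q_e/(w_em\Lambda_m)$, where $e$ is the edge to its parent. For roots, omit the second term. The total mass is $\lesssim n/m$.

Process the vertices from the leaves upwards. At $K$, let $U$ consist of $K$ and the descendants still attached to it. If $U$ has mass above $1$, or is incident with at least two deleted edges, then mark $K$ and delete all forest edges at $K$.

The sets $U$ of different marked vertices are disjoint, so $\lesssim n/m$ marks are made because of mass. Ordered by ancestry, the marked vertices form a forest in which every other mark has at least two children. These other marks are no more numerous than the leaves, so the total is $\lesssim n/m$. Hence $\lesssim n/m$ components remain.

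Each marked vertex becomes a subdomain. Any other component has mass at most $1$. It has a top vertex $z$, and at most one deleted edge leads from it to a child, say at its vertex $z'$. If there is no such edge or $z'=z$, the component becomes a subdomain with centre $z$. Otherwise, delete the edge $e'$ with the least $q_{e'}$ on the path from $z$ to $z'$. The two parts become subdomains with centres $z$ and $z'$.

For $e\in T_i$, let $S_e$ be the part of $\Omega_i$ that $e$ separates from $z_i$. If $e$ is not on the path just described, then $S_e=F_e$. If it is, then $S_e$ equals $F_e\setminus F_{e'}$ or $F_{e'}\setminus F_e$, and $q_{e'}\le q_e$. In both cases $W(S_e)\le w(\partial S_e)\le2q_e$. Therefore,
\[
\sum_{K\subset\Omega_i}W_K\operatorname{dist}_{T_i}(K,z_i)=\sum_{e\in T_i}\frac{W(S_e)}{w_e}\le2\sum_{e\in T_i}\frac{q_e}{w_e}\le2m\Lambda_m .\qedhere
\]
\end{proof}

\subsection{Main theoretical results}

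In both theorems, the mesh, the tensors $\ba_K$ and the degrees $p_K\le p$ are as in Section~\ref{sec:prob}, with no further restriction.

\begin{theorem}\label{thm:sharp}
Let $1\le m\le n$ and $k>1$. For every $m$-minimal decomposition there is a coarse space of dimension less than $krn/m$, spanned by eigenvectors of $\hat P$, such that
\[
\kappa\le C(k,d)\,\chi\,p^2\,m .
\]
\end{theorem}

\begin{proof}
For $v\in S_h$, let $y_K$ be the trace of $v_K$ on $\hat\gamma_K$. By \eqref{V1} and $w_\gamma\le w_{K,\gamma}$,
\[
w_\gamma\|v_K-U_{K,\gamma}y_K\|_\gamma^2\le\chi E_K(v)\qquad\text{for every face }\gamma\text{ of }K .
\]
The triangle inequality and \eqref{D} then give
\[
\vec\E(\mathbf y)\lesssim\chi\dg v^2,\qquad
\D(v)\lesssim\chi p^2\dg v^2+p^2\sum_KW_K\|y_K\|_{\hat\gamma_K}^2 .
\]
The map $v\mapsto\mathbf y$ is linear. By Lemma~\ref{lem:count}, we thus have $\D\le C(k,d)\chi p^2m\,\A$ on a subspace of $S_h$ of codimension less than $krn/m$. Parts (ii) and (i) of Lemma~\ref{lem:abs} finish the proof.
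\end{proof}

\begin{theorem}\label{thm:explicit}
Let $16\le m\le n$. Take the decomposition of Lemma~\ref{lem:split}, which has $N\lesssim n/m$ connected subdomains of at most $m$ elements. Take the transported coarse space, which has at most $r$ functions per subdomain. Then
\[
\kappa\lesssim\chi\,p^2\,m\log m\log\log m\quad\text{for (V1)},\qquad
\kappa\lesssim\eta\,p^{2d}\,m\log m\log\log m\quad\text{for (V2)}.
\]
\end{theorem}

\begin{proof}
Put $\Theta=\chi$ for (V1) and $\Theta=\eta p^{2d-2}$ for (V2). Fix $v\in S_h$ and $i$, and let $g$ be the trace of $v_{z_i}$ on $\gamma_*$. For $\gamma\in\Gamma_i$ we use the notation of Section~\ref{sec:coarse}. Let $\Psi_0$ be the identity and $\Psi_j=\tau_{j-1}\circ\dots\circ\tau_0$. On $\gamma$ we have the telescoping sum
\[
v_i-g\circ\Phi_\gamma=\sum_{j=0}^s(v_{K_j}-v_{K_j}\circ\tau_j)\circ\Psi_j+\sum_{j=1}^s(v_{K_{j-1}}-v_{K_j})\circ\Psi_j .
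\]
In (V1), composition with $\Psi_j$ preserves the normalized norm. In (V2), it does not increase the maximum norm. We bound the first sum by Lemma~\ref{lem:face}, noting that $w_{z_i,\gamma_*}\ge w_{\gamma_s}$. The second sum consists of jumps, to whose squares we apply \eqref{nik} in (V2). The Cauchy--Schwarz inequality gives
\[
\|v_i-g\circ\Phi_\gamma\|_\gamma^2\lesssim\Theta\Big(\frac1{w_\gamma}+\operatorname{dist}_{T_i}(K_0,z_i)\Big)\N_i(v).
\]
There are at most $4m$ faces in $\Gamma_i$. Lemma~\ref{lem:split} therefore yields
\begin{equation}\label{iface}
B_i:=\sum_{\gamma\in\Gamma_i}\sigma_\gamma\|v_i-g\circ\Phi_\gamma\|_\gamma^2\lesssim\Theta p^2m\Lambda_m\,\N_i(v).
\end{equation}

Let $y\in S_{h,i}$. By \eqref{basis}, $\A(v_i-\varphi_{i,g},y)$ is the sum of the terms of $\A(v_i,y)$ away from $\Gamma_i$ and of
\[
\sum_{\gamma\in\Gamma_i}\Big(\big(v_i-g\circ\Phi_\gamma,\ \sigma_\gamma y-F_\gamma y\big)_\gamma-(F_\gamma v_i,y)_\gamma\Big).
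\]
By \eqref{flux}, the whole expression is $\lesssim(\N_i(v)+B_i)^{1/2}\dg y$. Choosing $y=v_i-\varphi_{i,g}$ gives $\A(v_i-\varphi_{i,g})\lesssim\N_i(v)+B_i$.

Let $v_0$ be the sum of these functions $\varphi_{i,g}$ over all $i$. From \eqref{iface} and $\sum_i\N_i(v)\le\dg v^2$ we obtain $\D(v-v_0)\lesssim\Theta p^2m\Lambda_m\A(v)$. Lemma~\ref{lem:abs}(i) concludes the proof.
\end{proof}

\begin{remark}
Suppose that the two values $w_{K,\gamma}$ on each interior face differ by a factor of at most $R$. Consider the unweighted interior penalty method with penalty $C_Wp_\gamma^2\max_Kw_{K,\gamma}$. Its forms $\A$ and $\D$ are bounded below by a constant times ours, and above by a constant times $R$ times ours. The decompositions and coarse spaces above therefore serve for that method too, with an additional factor $R$ in the bounds.
\end{remark}

\subsection{Computational costs}

Theorem~\ref{thm:sharp} is an existence statement, since it involves an optimal partition and global eigenvectors. Theorem~\ref{thm:explicit} is constructive. Its decomposition is found by shortest path computations, searches over finitely many thresholds and the algorithm of \cite{AN}. The coarse basis costs $r$ solves per subdomain with the local matrix, which is factorized in any case. For fixed $m$, $p$ and angle bound, the number of conjugate gradient iterations for a given error reduction is bounded independently of $n$. As in \cite{DH}, this means weak scalability as long as the coarse solve is not dominant.

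\section{Examples and lower bounds}\label{sec:ex}

Throughout this section, $d=2$ and $p_K=p$ for all $K$. The constants $c$ and $C$ are absolute.

\begin{theorem}\label{thm:lower}
Let $m\ge1$. In each case below there are examples with arbitrarily large $n$. The bound holds for every decomposition into subdomains of at most $m$ elements and every coarse space of the stated dimension.
\begin{itemize}
\item[(a)] Let $M>0$. There is a mesh of right triangles, with $\ba=I$, such that $\kappa\ge M$ whenever $\dim S_{h,0}<(p+1)n/(m+5)$.
\item[(b)] Let $0<\alpha\le\pi/4$, $k\ge1$ and $m\ge Ck^2$. There are a mesh with largest angle $\pi-\alpha$ and a two-valued scalar coefficient such that $\kappa\gtrsim p^2m/(k^2\sin^2\alpha)$ whenever $\dim S_{h,0}\le kn/m$.
\item[(c)] Let $0<\alpha\le1/27$. There is a mesh with largest angle $\pi-\alpha$, with $\ba=I$, such that $\kappa\gtrsim\alpha^{-1/3}$ whenever $\dim S_{h,0}\le cn/\sqrt m$.
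\end{itemize}
\end{theorem}

Each part follows from Lemma~\ref{lem:abs}(iii). We construct functions whose supports have no common face. For such functions, both $\dg v^2$ and the lower bound $\sum_i\sum_{\gamma\in\Gamma_i}\sigma_\gamma\|v_i\|_\gamma^2\lesssim\D(v)$ are additive. It therefore suffices to consider one support at a time.

\subsection{Stacks of thin elements}

\begin{proof}[Proof of (a)]
Divide a rectangle of width $1$ into horizontal rows, and cut each row by a diagonal. Use $J\ge2$ stacks, each made of $\lfloor m/2\rfloor+1$ rows of height $\varepsilon\le1$. Place one row of height $1$ between consecutive stacks and at both ends. Then $n\le J(m+4)+2\le J(m+5)$.

For $g\in P^p(0,1)$, let $v$ equal $g$, as a function of the horizontal coordinate, on one stack and vanish elsewhere. All faces on the boundary of the stack have $w_\gamma\le1/2$. Thus $\A(v)\le C(p,m)\|g\|_{L^2(0,1)}^2$.

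The stack has more than $m$ elements, so one of its inner faces belongs to $\Gamma$. That face has $w_\gamma\ge1/(4\varepsilon)$ and projects onto $(0,1)$. Hence $\D(v)\gtrsim\varepsilon^{-1}\|g\|_{L^2(0,1)}^2$. These functions span a space of dimension $(p+1)J$, and we take $\varepsilon$ small.
\end{proof}

\subsection{A twisted network}

We use a classical hinged tiling by squares and parallelograms. Identify $\mathbb R^2$ with $\mathbb C$, and let $\nu=be^{{\rm i}\alpha}$ with $0<b<1$. Let the sequence $X_j$ have alternating increments $-{\rm i}\nu,\,1$, and let $Y_l$ have alternating increments $\nu,\,{\rm i}$. The angle from any increment of $X$ to any increment of $Y$ lies in $(0,\pi)$. So the points $X_j+Y_l$ are the vertices of a periodic tiling by parallelograms. Its tiles are
\begin{itemize}
\item small squares of side $b$, called \emph{nodes};
\item parallelograms with sides $1$ and $b$ and acute angle $\alpha$, called \emph{channels};
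\item unit squares, which border the long sides of the channels.
\end{itemize}
Nodes and channels are connected like the vertices and edges of $\mathbb Z^2$.

Cut each channel, parallel to its short sides, into $\ell$ cells of lengths $L\ge b$. Cut each cell by its long diagonal, and each node by a diagonal. Triangulate each unit square by joining its centre to the mesh points on its sides; the resulting angles are at most $3\pi/4$. Let $\Omega$ consist of $J\times J$ periods. The mesh is conforming, its largest angle is $\pi-\alpha$, and $n=(8\ell+2)J^2$.

Take $\ba=I$ on nodes and channels, and $\ba=\beta I$ on the unit squares. From $w_{K,\gamma}=a|\gamma|^2/(4|K|)$ for $\ba=aI$, we find the following values.
\begin{center}
\begin{tabular}{l|l}
position of $K$ and $\gamma$ & $w_{K,\gamma}$\\\hline
node, any face & $1/2$ or $1$\\
cell of length $L$, short side & $b/(2L\sin\alpha)$\\
cell of length $L$, diagonal & at least $L/(2b\sin\alpha)$\\
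unit square, face of length $L$ on its boundary & $\beta L$
\end{tabular}
\end{center}

\emph{Counting.} Assume $\ell\le3m$ and fix a decomposition. Call a lattice edge \emph{broken} if its channel and its two nodes do not lie in a single subdomain. In that case, some face shared by two of their triangles belongs to $\Gamma$.

A component of the graph of unbroken edges has at most $m/(2\ell)$ edges, and hence at most $4m/\ell$ vertices. A finite set $S\subset\mathbb Z^2$ has at least $4|S|^{1/2}$ boundary edges. Summing over the components gives
\[
2\,\#\{\text{broken edges}\}+4J\ge2J^2(\ell/m)^{1/2}.
\]
For large $J$ we can therefore select at least
\begin{equation}\label{broken}
c_0\,n/\sqrt{\ell m}
\end{equation}
broken edges at lattice distance at least $4$ from each other and from the boundary. Here $0<c_0\le1$ is absolute. We find one test function near each of them.

\emph{Test functions.} Let $f$ be constant on each node and linear on the centre line of each cell, and continuous where these pieces meet. Assume $0\le f\le1$. Define $v=f$ on the nodes and $v=0$ on the unit squares. On each cell, let $v$ be the affine function that equals $f$ on the centre line and is constant in the perpendicular direction. Then $|v|\le2$, and the following hold.
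\begin{itemize}
\item A cell contributes $Lb\sin\alpha\,|f'|^2$ to $\sum E_K(v)$.
\item The jump of $v$ on a short side is at most $b/2$ times the jump of $f'$, where $f'=0$ in the nodes.
\item The mean of $v$ on a short side or on a cell diagonal, from either side, is the value of $f$ at its midpoint.
\end{itemize}

\begin{proof}[Proof of (b)]
Let $\ell=\lfloor c_0^2m/(4k^2)\rfloor$. For $m\ge4k^2/c_0^2$ we have $\ell\ge1$ and $\ell\approx m/k^2$, and the number \eqref{broken} exceeds $kn/m$. Take equal cells and put
\[
b=\frac{\sin\alpha}{\ell p^2},\qquad \beta=\frac{b\sin\alpha}{p^2}.
\]
By the table, every face shared by two triangles of the network has $w_\gamma\gtrsim b\ell/\sin\alpha$.

Let $f$ equal $1$ on one node, decrease linearly to $0$ along its four channels, and vanish elsewhere. Within the network, $v$ jumps only on the sides of nodes, where $w_\gamma\le1$. Therefore,
\[
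\A(v)\lesssim b\sin\alpha+p^2b^2+p^2\beta\lesssim b\sin\alpha .
\]
A broken edge contains a face of $\Gamma$. On this face, the means of the functions belonging to its two nodes add up to $1$, so one of them is at least $1/2$. For that function,
\[
\D(v)\gtrsim\frac{p^2b\ell}{\sin\alpha}\gtrsim\frac{p^2\ell}{\sin^2\alpha}\,\A(v).\qedhere
\]
\end{proof}

\begin{proof}[Proof of (c)]
Put $\delta=\alpha^{1/3}\le1/3$, $b=\delta^2$ and $\beta=1$. Use $\ell=3$ cells of lengths $\delta$, $1-2\delta$, $\delta$. The number \eqref{broken} is then $\gtrsim n/\sqrt m$. Call a short side between two cells a \emph{junction}. By the table, $w_\gamma\approx1$ on the sides and the diagonal of a node, $w_\gamma\approx1/\delta$ on junctions, and $w_\gamma\gtrsim1/\delta$ on cell diagonals.

Let $f$ be the hat function of a node, which decreases to $0$ across the four adjacent end cells. Its slopes are at most $1/\delta$, so the jumps of $v$ on short sides are $\lesssim\delta$. The volume terms of $\dg v^2$ are $\lesssim\delta^4$. The short sides contribute $\lesssim p^2\delta$, and so do the faces shared with unit squares. Thus $\A(v)\lesssim p^2\delta$.

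Now let $f$ be the hat function of a junction, supported on its two cells. The same computation gives $\A(v)\lesssim p^2$, the main term coming from the long sides of the middle cell.

Consider a face of $\Gamma$ within a broken edge. If it is a side or the diagonal of a node, or the diagonal of an end cell, then a node function has mean at least $1/2$ on it, and $\D(v)\gtrsim p^2$. Otherwise it is a junction or the diagonal of the middle cell. Then a junction function has mean at least $1/2$ on it, and $\D(v)\gtrsim p^2/\delta$. In both cases $\D(v)\gtrsim\A(v)/\delta$.
\end{proof}

\subsection{The optimal condition number}

Let $3\pi/4\le\theta<\pi$. For a given mesh and tensor, minimize $\kappa(\Phyb)$ over all decompositions into subdomains of at most $m$ elements and all coarse spaces of dimension at most $k(p+1)n/m$. Let $\kappa^*$ be the supremum of this minimum over all planar meshes with $n\ge m$ and all tensors whose angles are at most $\theta$.

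\begin{corollary}
If $k>1$ and $m\ge Ck^2p^2$, then
\[
\frac{c\,m}{k^2\sin^2\theta}\le\kappa^*\le\frac{C_k\,p^2\,m}{\sin^2\theta}.
\]
If $0<k<1$ and $m>5k/(1-k)$, then $\kappa^*=\infty$. The same holds for $\Padd$.
\end{corollary}

\begin{proof}
The largest angle of each triangle lies in $[\pi/3,\theta]$, so $\chi\le1/\sin^2\theta$. The upper bound is then Theorem~\ref{thm:sharp}. The lower bound is Theorem~\ref{thm:lower}(b), with $k(p+1)$ in place of $k$. The last claim is Theorem~\ref{thm:lower}(a).
\end{proof}

\section{Conclusion}\label{sec:concl}

Under the maximum angle condition, the weighted $hp$-DG method admits weakly scalable hybrid and additive Schwarz preconditioners, whatever the aspect ratios, the distribution of degrees and the diffusion contrast. The decomposition has to follow the penalty weights, and one face's worth of polynomials per subdomain suffices as a coarse space. In two dimensions and for fixed $p$, we determined the optimal order in the subdomain size and the angle, as well as the critical coarse dimension. Without the angle condition, a uniform bound can require a coarse dimension of order $n/\sqrt m$, which is the order of the number of interface faces of a standard decomposition.

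The upper bounds do not apply to arbitrary decompositions, nor to the polynomial coarse spaces of \cite{DH}. Anisotropic mesh generators do not always enforce the maximum angle condition, and our results give a reason, on the solver side, to do so. The optimal dependence on $p$, in particular the factor $p^6$ for general tetrahedra, remains open. So does the need for the logarithms in Theorem~\ref{thm:explicit}.

\begin{thebibliography}{99}\small
\bibitem{AN} I. Abraham, O. Neiman, Using petal-decompositions to build a low stretch spanning tree, SIAM J. Comput. 48 (2019), 227--248.
\bibitem{AD} G. Acosta, R. G. Dur\'an, The maximum angle condition for mixed and nonconforming elements: application to the Stokes equations, SIAM J. Numer. Anal. 37 (1999).
\bibitem{AH} P. F. Antonietti, P. Houston, A class of domain decomposition preconditioners for $hp$-discontinuous Galerkin finite element methods, J. Sci. Comput. 46 (2011).
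\bibitem{AHPS} P. F. Antonietti, P. Houston, G. Pennesi, E. S\"uli, An agglomeration-based massively parallel non-overlapping additive Schwarz preconditioner for high-order discontinuous Galerkin methods on polytopic grids, Math. Comp. 89 (2020).
\bibitem{AHS} P. F. Antonietti, P. Houston, I. Smears, A note on optimal spectral bounds for nonoverlapping domain decomposition preconditioners for $hp$-version discontinuous Galerkin methods, Int. J. Numer. Anal. Model. 13 (2016).
\bibitem{ABS} S. Arora, B. Barak, D. Steurer, Subexponential algorithms for unique games and related problems, J. ACM 62 (2015).
\bibitem{BA} I. Babu\v ska, A. K. Aziz, On the angle condition in the finite element method, SIAM J. Numer. Anal. 13 (1976).
\bibitem{DH} V. Dolej\v s\'\i, T. Hammerbauer, Hybrid Schwarz preconditioners for linear systems arising from $hp$-discontinuous Galerkin method, arXiv:2502.06405.
\bibitem{DG} Z. Dong, E. H. Georgoulis, Robust interior penalty discontinuous Galerkin methods, J. Sci. Comput. 92 (2022).
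\bibitem{EEST} M. Elkin, Y. Emek, D. A. Spielman, S.-H. Teng, Lower-stretch spanning trees, SIAM J. Comput. 38 (2008).
\bibitem{ESZ} A. Ern, A. F. Stephansen, P. Zunino, A discontinuous Galerkin method with weighted averages for advection--diffusion equations with locally small and anisotropic diffusivity, IMA J. Numer. Anal. 29 (2009).
\bibitem{FLS} M. S. Fabien, S. Liu, M. Sarkis, A nonoverlapping spectral additive Schwarz method for interior penalty discontinuous Galerkin discretizations of anisotropic elliptic problems, arXiv:2609.30639.
\bibitem{FK} X. Feng, O. A. Karakashian, Two-level additive Schwarz methods for a discontinuous Galerkin approximation of second order elliptic problems, SIAM J. Numer. Anal. 39 (2001).
\bibitem{HSU} H. Hess, R. Schrader, D. A. Uhlenbrock, Domination of semigroups and generalization of Kato's inequality, Duke Math. J. 44 (1977).
\bibitem{Jamet} P. Jamet, Estimations d'erreur pour des \'el\'ements finis droits presque d\'eg\'en\'er\'es, RAIRO Anal. Num\'er. 10 (1976).
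\bibitem{Krizek} M. K\v r\'\i\v zek, On the maximum angle condition for linear tetrahedral elements, SIAM J. Numer. Anal. 29 (1992).
\bibitem{KSP} O. A. Krzysik, B. S. Southworth, B. Philip, Overlapping Schwarz methods are not anisotropy-robust multigrid smoothers, arXiv:2501.00938.
\bibitem{Mandel} J. Mandel, Hybrid domain decomposition with unstructured subdomains, Contemp. Math. 157 (1994).
\bibitem{NN} A. Napov, Y. Notay, An algebraic multigrid method with guaranteed convergence rate, SIAM J. Sci. Comput. 34 (2012).
\bibitem{Nash} J. Nash, Continuity of solutions of parabolic and elliptic equations, Amer. J. Math. 80 (1958).
\bibitem{GenEO} N. Spillane, V. Dolean, P. Hauret, F. Nataf, C. Pechstein, R. Scheichl, Abstract robust coarse spaces for systems of PDEs via generalized eigenproblems in the overlaps, Numer. Math. 126 (2014).
\bibitem{TV} A. Toselli, X. Vasseur, Domain decomposition preconditioners of Neumann--Neumann type for $hp$-approximations on boundary layer meshes in three dimensions, IMA J. Numer. Anal. 24 (2004), 123--156.
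\bibitem{TW} A. Toselli, O. Widlund, Domain Decomposition Methods: Algorithms and Theory, Springer, 2005.
\bibitem{VSS} E. Vecharynski, Y. Saad, M. Sosonkina, Graph partitioning using matrix values for preconditioning symmetric positive definite systems, arXiv:1110.5709.
\bibitem{WH} T. Warburton, J. S. Hesthaven, On the constants in $hp$-finite element trace inverse inequalities, Comput. Methods Appl. Mech. Engrg. 192 (2003).
\bibitem{YXZ} G. Yu, J. Xu, L. Zikatanov, Analysis of two-level method for anisotropic diffusion equations on aligned and non-aligned grids, arXiv:1105.1173.
\end{thebibliography}

\end{document}
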